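# Least Inferable Policies by Completing the Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that performs a task in view of an adversary may wish to keep its policy hard to estimate. For reachability tasks in Markov decision processes, Karabag, Ornik, and Topcu showed that a policy of minimum expected total information exists and can be found by convex optimization. They also showed that this information controls the adversary's estimation error. We give short, self-contained proofs of these results. Completing the square exhibits the objective as a supremum of linear functions, which yields convexity and lower semicontinuity on the whole domain at once. Existence follows by projecting onto the observed states. The error bound follows from a geometric series and the Cauchy–Schwarz inequality.

## I. Introduction

An agent that is watched while it works reveals something about its policy with every move. Karabag, Ornik, and Topcu [1] model the agent by a Markov decision process (MDP) and its task by a reachability constraint. The adversary is an observer who estimates the transition probabilities at some of the states. Each observed transition is charged its *transition information*, and the agent seeks a stationary policy that minimizes the expected sum of the charges.

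The main result of [1] has two parts. First, this problem is equivalent to a convex program in the expected residence times, and its optimum is attained [1, Section IV, Propositions 1–3]. Second, the expected total information gives a lower bound on the observer's mean squared error [1, Proposition 4 and Corollary 5]. We prove both parts under the same hypotheses, with three simplifications.

- **Convexity.** The proof in [1] uses a lemma on reciprocals of concave functions, takes a perspective, and eliminates a variable. It then glues together three pieces of the domain and composes with a linear map. We replace all of these steps by one identity, (6) below, which also gives lower semicontinuity.
- **Existence.** The proof sketch in [1] needs bounds on the residence times at unobserved states. We project those variables away.
- **Estimation error.** The proof in [1] combines the Cramér–Rao bound with a chain rule for the Fisher information of an infinite path. We compare two Markov chains directly. No derivative is taken, so there are no regularity conditions to check.

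We know of no earlier proofs of these results other than those in [1]. The later papers [2] and [3] treat different objectives, namely a relative entropy and the determinant of a Fisher information matrix. The convexity proof of [1] could be shortened by quoting the theory of closed perspectives [4, Proposition 2.3]. That route uses recession functions, and it still needs the convexity and lower semicontinuity of the transition information as input.

Our ingredients are classical. Convex MDP objectives are written as suprema of linear rewards in [5], where convexity is assumed. Our explicit formula combines the decomposition of the Brier score [6] with the quadratic transform of fractional programming [7]. The passage between flows and policies is standard [8], [9], and we prove the version we need. The two-point method for estimation bounds is due to Hammersley [10] and to Chapman and Robbins [11]. Information bounds with a random sample size go back to Wolfowitz [12], and [13] studies them for Markov chains.

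Sections II and III fix the notation and the problem. Sections IV and V state the synthesis result and the error bounds. Section VI gives two examples, and Section VII concludes. The proofs are in the Appendix.

## II. Preliminaries

Norms are Euclidean, $e_q$ is the $q$-th unit vector, and $\mathbf 1$ denotes an indicator. We use the conventions $1/0=\infty$, $1/\infty=0$, $0\cdot\infty=0$, and $0/0=0$.

### A. Markov Decision Processes

An MDP $\mathcal M=(S,\mathcal A,\mathcal P,s_0)$ has a finite state set $S$, finite nonempty action sets $\mathcal A(s)$, transition probabilities $\mathcal P_{s,a,q}$, and an initial state $s_0$. A *stationary policy* $\pi$ takes action $a$ at state $s$ with probability $\pi_{s,a}$. All policies below are stationary.

Under $\pi$, the path $s_0s_1s_2\ldots$ is a Markov chain whose row $\mathcal P^\pi_s$ has entries $\mathcal P^\pi_{s,q}=\sum_a\pi_{s,a}\mathcal P_{s,a,q}$. We write $Reach[B]$ for the event that the path visits $B$. The *expected residence times* are

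$$x^\pi_s=\sum_{t\ge0}{\Pr}^\pi(s_t=s),\qquad x^\pi_{s,a}=\pi_{s,a}x^\pi_s .$$

An *end component* is a nonempty set $C\subseteq S$ together with a nonempty set of actions at each of its states, such that these actions never leave $C$ and make $C$ strongly connected. It is *closed* if no action of $\mathcal M$ can leave $C$.

Besides elementary analysis and the basic theory of finite Markov chains, we use one quoted fact: a coordinate projection of a polyhedron is a polyhedron, and hence is closed. This is Fourier–Motzkin elimination [14, Section 12.2].

### B. The Variance of a Transition

For a probability vector $p$ on $S$, let

$$V(p)=\sum_q p_q(1-p_q)=1-\|p\|^2 .$$

For every $c\in\mathbb R^S$,

$$\sum_q p_q\|e_q-c\|^2=V(p)+\|p-c\|^2, \tag{1}$$

since both sides equal $1-2\langle p,c\rangle+\|c\|^2$.

## III. Problem Statement

We are given a set $W\subseteq S$ of *observed states*, a set $C_{reach}$ of absorbing unobserved target states, and a threshold $\nu_{reach}\in[0,1]$. A policy is *admissible* if ${\Pr}^\pi(Reach[C_{reach}])\ge\nu_{reach}$.

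A Bernoulli variable with parameter $\theta$ has Fisher information $1/(\theta(1-\theta))$. The metric of [1] adds the reciprocals of these values over the successors of a state and inverts the sum.

**Definition 1.** The *transition information* of a state $w$ is $\iota^\pi_w=1/V(\mathcal P^\pi_w)\in[1,\infty]$. The *expected total information* of $\pi$ is

$$J(\pi)=\mathbb E^\pi\Big[\sum_{t\ge0}\mathbf 1_W(s_t)\,\iota^\pi_{s_t}\Big].$$

All terms are nonnegative, so we may exchange sum and expectation:

$$J(\pi)=\sum_{w\in W}x^\pi_w\iota^\pi_w. \tag{2}$$

**Problem 1.** Find the infimum of $J(\pi)$ over admissible policies, and a policy that attains it.

As usual, an infimum over the empty set is $\infty$.

## IV. Synthesis of Minimum-Information Admissible Policies

An *unobserved maximal end component* (UMEC) is an end component that is maximal among those disjoint from $W$. Let $C_{end}$ be the set of states in UMECs, and let $T=S\setminus C_{end}$. Then $W\subseteq T$, and each target state forms a UMEC by itself. Throughout this section we make the standing assumption of [1, Section IV]. We do not treat the variants in Appendix A of that paper, which drop it.

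**Assumption 1.** Every UMEC is closed.

For a finite nonnegative vector $x=(x_{s,a})_{s\in T,\,a\in\mathcal A(s)}$, define

$$x_s=\sum_a x_{s,a},\qquad \mathrm{in}_q(x)=\mathbf 1_{s_0}(q)+\sum_{s\in T}\sum_a x_{s,a}\mathcal P_{s,a,q}\quad(q\in S).$$

Let $\pi(x)$ be the policy with $\pi_{s,a}=x_{s,a}/x_s$ when $s\in T$ and $x_s>0$, and with uniform choices elsewhere. Set

$$F_w(x)=x_w\,\iota_w^{\pi(x)}.$$

As in [1], this value is $0$ if $x_w=0$, and it is $\infty$ if $x_w>0$ and the transition from $w$ is deterministic. The program of [1] is

$$\inf_{x\ge0}\quad F(x):=\sum_{w\in W}F_w(x) \tag{3}$$

subject to

$$x_s=\mathrm{in}_s(x)\quad\text{for all }s\in T, \tag{4}$$

$$\sum_{q\in C_{reach}}\mathrm{in}_q(x)\ge\nu_{reach}. \tag{5}$$

**Proposition 1.** *For every $x\ge0$ and $w\in W$,*

$$F_w(x)=\sup_{\lambda\in\mathbb R,\ c\in\mathbb R^S}\ \sum_{a,q}x_{w,a}\mathcal P_{w,a,q}\big(2\lambda-\lambda^2\|e_q-c\|^2\big). \tag{6}$$

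*Hence $F$ is convex and lower semicontinuous on the nonnegative orthant, and (3)–(5) is a convex program.*

**Proposition 2.** *Problem 1 and the program (3)–(5) have the same optimal value. If this value is finite, the program has a minimizer, and $\pi(x^*)$ solves Problem 1 for every minimizer $x^*$. Whether or not the value is finite, it is attained by an admissible policy whenever an admissible policy exists.*

**Remark 1.** The conic formulation mentioned in [1, Remark 4] can be written with two rotated second-order cones per observed state. Put $y_{w,q}=\sum_a x_{w,a}\mathcal P_{w,a,q}$. For $t\ge0$, we have $F_w(x)\le t$ exactly when some $h\in[0,x_w]$ satisfies

$$x_w^2\le th,\qquad \|y_w\|^2\le x_w(x_w-h).$$

This is immediate for $x_w=0$. For $x_w>0$, it follows because the second inequality says $h\le x_wV(\mathcal P^{\pi(x)}_w)$.

## V. Bounds on the Estimation Error

This section does not need Assumption 1. Fix a policy $\pi$ and a state $w\in W$, and write $p=\mathcal P^\pi_w$ and $\rho_w={\Pr}^\pi(Reach[w])$. As in [1], the observer sees the whole path and knows every row of $\mathcal P^\pi$ except $p$.

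Let $\mathbb E_{p'}$ denote expectation for the chain in which this row is replaced by $p'$. An *estimator* $\hat p$ is a measurable function of the path with values in $\mathbb R^S$. Its mean squared error is $\sigma_w=\mathbb E_p\|\hat p-p\|^2$.

We call $\hat p$ *unbiased* if $\mathbb E_{p'}[\hat p]=p'$ for all probability vectors $p'$ that are near $p$ and have the same support. We call it *conditionally unbiased* if instead $\mathbb E_{p'}[\hat p\mid Reach[w]]=p'$ for these $p'$. The statement in [1] refers to unbiased estimators, while its proof applies the Cramér–Rao bound after conditioning on $Reach[w]$. We cover both readings.

**Proposition 3.** *If $\hat p$ is unbiased or conditionally unbiased, then*

$$\sigma_w\ge\frac{\rho_w^2}{x^\pi_w\iota^\pi_w}.$$

*If $\hat p$ is unbiased and $\rho_w>0$, the numerator can be replaced by $1$.*

**Corollary 4.** *If such an estimator is used at every $w\in W$, then*

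$$\sum_{w\in W}\sigma_w\ \ge\ \frac{\big(\sum_{w\in W}\rho_w\big)^2}{J(\pi)}\ \ge\ \frac{|W|^2\min_{w\in W}\rho_w^2}{J(\pi)}.$$

*In particular, the total error is at least $|W|^2/J(\pi)$ when every observed state is visited almost surely.*

## VI. Examples

### A. A Flow That No Policy Generates

Let the unobserved state $s_0$ have one action leading to a target and another leading to $w_1$. Let each of the observed states $w_1,w_2$ have a single action, which moves uniformly to $\{w_1,w_2\}$.

Send one unit of flow from $s_0$ to the target and set $x_{w_1}=x_{w_2}=M$. This point is feasible for every $M\ge0$. It has $F(x)=4M$, whereas $J(\pi(x))=0$. Thus the feasible set can be unbounded, and a feasible point need not be a vector of residence times. The proof of Proposition 2 allows for both possibilities.

### B. Equality in the Error Bound

Let $s_0$ move to $w$ with probability $\rho>0$ and to an absorbing state otherwise. From $w$, the chain moves to an absorbing state $Q$ with law $p$. Then $x^\pi_w=\rho$.

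Treating the vector $p$ as a fixed constant, define $\hat p=p+(\kappa/\rho)(e_Q-p)$ if $w$ is visited, and $\hat p=p$ if it is not. This estimator is unbiased for $\kappa=1$ and conditionally unbiased for $\kappa=\rho$. By (1), its error at $p$ is $\kappa^2V(p)/\rho=\kappa^2/(x^\pi_w\iota^\pi_w)$. Both numerators in Proposition 3 are therefore sharp.

## VII. Conclusion

The expected total information is the supremum of an explicit family of linear rewards. This makes the synthesis problem convex. Since every observed visit costs at least one unit, it also gives the existence of an optimal policy. The estimation bound is a separate consequence of the renewal of the path at each visit to an observed state.

## Appendix: Proofs

***Proof of Proposition 1.*** Let $p=\mathcal P^{\pi(x)}_w$, so that $\sum_a x_{w,a}\mathcal P_{w,a,q}=x_wp_q$. By (1), the sum in (6) equals

$$x_w\big(2\lambda-\lambda^2V(p)-\lambda^2\|p-c\|^2\big).$$

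The best choice of $c$ is $p$, and $\sup_\lambda(2\lambda-\lambda^2v)=1/v$ for every $v\ge0$. So the supremum is $x_w\iota_w^{\pi(x)}$, including when $x_w=0$ or $V(p)=0$.

A supremum of linear functions is convex and lower semicontinuous. Finite sums preserve both properties, and the constraints are linear. ∎

***Proof of Proposition 2.*** We first record what Assumption 1 gives. Suppose that $x^\pi$ is finite on $T$, and regard it as a vector indexed like $x$. No transition leaves a UMEC, so counting arrivals at $s\in T$ shows that $x^\pi$ satisfies (4). For the same reason, a path reaches $C_{reach}$ only by starting there or by entering from $T$, which happens at most once. Hence

$$\sum_{q\in C_{reach}}\mathrm{in}_q(x^\pi)={\Pr}^\pi(Reach[C_{reach}]). \tag{7}$$

*From policies to flows.* Let $\pi$ be admissible with $J(\pi)<\infty$. The states of a reachable recurrent class have infinite residence times, so by (2) none of them is observed. With the actions that $\pi$ uses, the class is an end component disjoint from $W$, so it lies in $C_{end}$. Every state of $T$ is therefore transient or unreachable. Thus $x^\pi$ is finite on $T$ and feasible, and $F(x^\pi)=J(\pi)$ by (2).

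*From flows to policies.* Let $x$ be feasible and $\pi=\pi(x)$. Let $B$ be the restriction of $\mathcal P^\pi$ to $T\times T$, and form the row vectors $m=(x_s)_{s\in T}$ and $\alpha=(\mathbf 1_{s_0}(s))_{s\in T}$. Equation (4) reads $m=\alpha+mB$. Iterating gives

$$m\ge\alpha+\alpha B+\dots+\alpha B^n\quad\text{for all }n.$$

The right side increases to $(x^\pi_s)_{s\in T}$. Hence $x^\pi\le x$, and $J(\pi)\le F(x)$ by (2).

To see that $\pi$ is admissible, subtract the equations (4) from the identity $\sum_{q\in S}\mathrm{in}_q(x)=1+\sum_{s\in T}x_s$. Doing the same for $x^\pi$, we obtain

$$\sum_{q\in C_{end}}\mathrm{in}_q(x)=1=\sum_{q\in C_{end}}\mathrm{in}_q(x^\pi).$$

Since $\mathrm{in}_q(x^\pi)\le\mathrm{in}_q(x)$, the two sums agree term by term. Admissibility now follows from (5) and (7). Together, the two directions show that the optimal values are equal.

*Attainment.* If the common value is infinite, every admissible policy attains it. Suppose it is a finite number $v$. The function $F$ depends only on the coordinates $z=(x_{w,a})_{w\in W,\,a\in\mathcal A(w)}$, and the projection $Z$ of the feasible polyhedron onto them is closed.

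The nonempty set $\{z\in Z:F(z)\le v+1\}$ is closed by Proposition 1. It is bounded because $F(z)\ge\sum_{w,a}z_{w,a}$. So the lower semicontinuous function $F$ attains its minimum on it, and any feasible preimage of a minimum point is a minimizer of the program. For every minimizer $x^*$, the policy $\pi(x^*)$ is admissible and satisfies $J(\pi(x^*))\le F(x^*)=v$. ∎

***Proof of Proposition 3.*** Write $\rho=\rho_w$ and $R=Reach[w]$. We may assume that $\rho>0$ and that $\sigma_w$, $x^\pi_w$, and $\iota^\pi_w$ are finite.

Let $r_j$ be the probability that the chain started at $j$ is ever at $w$, so $r_w=1$. The numbers $\rho$ and $r_j$, and the law of the path outside $R$, do not depend on row $w$. The return probability of $w$ is $r=\sum_jp_jr_j$. Hence $x^\pi_w=\rho/(1-r)$ and $r<1$.

Fix $q$ with $p_q>0$. We have $p_q<1$ because $\iota^\pi_w$ is finite. For small $\varepsilon>0$, let $p'=p+\varepsilon(e_q-p)$. With sums over the support of $p$, set

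$$\delta=\sum_j\frac{(p'_j)^2}{p_j}-1=\varepsilon^2\,\frac{1-p_q}{p_q},\qquad b=\sum_j\frac{(p'_j)^2}{p_j}\,r_j .$$

As $\varepsilon\to0$ we have $b\to r$, so we may assume $b<1$.

Let $Q_1,\dots,Q_N$ be the states that immediately follow the visits to $w$. This word is almost surely finite under $p$, and also under $p'$, which has the same support. Given $R$, it equals $j_1\ldots j_n$ with probability

$$p_{j_1}r_{j_1}\cdots p_{j_{n-1}}r_{j_{n-1}}\cdot p_{j_n}(1-r_{j_n}),$$

and likewise for $p'$. Given the word, the strong Markov property shows that the law of the rest of the path involves only the other rows. The likelihood ratio of the two path laws is therefore $L=\prod_{i=1}^N p'_{Q_i}/p_{Q_i}$, which is $1$ outside $R$. Summing over words gives

$$\mathbb E_p[L^2\mid R]=\sum_{n\ge1}b^{n-1}(1+\delta-b)=1+\frac{\delta}{1-b}.$$

Since $\mathbb E_pL=1$, it follows that $\mathbb E_p(L-1)^2=\rho\delta/(1-b)$.

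Put $\kappa=1$ if $\hat p$ is unbiased, and $\kappa=\rho$ if it is conditionally unbiased. In either case,

$$\kappa\varepsilon(1-p_q)=\mathbb E_{p'}[\hat p_q]-\mathbb E_p[\hat p_q]=\mathbb E_p\big[(\hat p_q-p_q)(L-1)\big].$$

The Cauchy–Schwarz inequality now gives

$$\mathbb E_p(\hat p_q-p_q)^2\ \ge\ \frac{\kappa^2\varepsilon^2(1-p_q)^2(1-b)}{\rho\,\delta}=\kappa^2\,p_q(1-p_q)\,\frac{1-b}{\rho}.$$

As $\varepsilon\to0$, the last fraction tends to $1/x^\pi_w$. Summing over the support of $p$ yields $\sigma_w\ge\kappa^2V(p)/x^\pi_w=\kappa^2/(x^\pi_w\iota^\pi_w)$. ∎

***Proof of Corollary 4.*** We may assume that $J(\pi)$ and all the $\sigma_w$ are finite. By Proposition 3, the Cauchy–Schwarz inequality, and (2),

$$\Big(\sum_{w\in W}\rho_w\Big)^2\le\Big(\sum_{w\in W}\sqrt{\sigma_w}\,\sqrt{x^\pi_w\iota^\pi_w}\Big)^2\le J(\pi)\sum_{w\in W}\sigma_w .$$

Finally, $\sum_{w\in W}\rho_w\ge|W|\min_{w\in W}\rho_w$. ∎
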